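# Consistency and borrowing of information in multi-sample neutral to the right models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vectors of dependent completely random measures serve as priors for several survival functions so that each sample can help to estimate the others. We show that, for homogeneous vectors, any first-order gain of this kind is incompatible with posterior consistency. Place an arbitrary hyperprior, possibly changing with the sample size, on the multivariate Lévy measure, the drift and the base measure. If the posterior is consistent near the true law, its credible intervals are asymptotically no shorter than those of separate Kaplan–Meier estimators, even when all groups have the same survival function. We then remove the obstacle by dropping homogeneity. A single mixture of non-homogeneous vectors identifies which groups share a survival function and satisfies a Bernstein–von Mises theorem with the variance of the correctly pooled estimator, without smoothness assumptions. As an application, the stable model of Riva Palacio and Leisen (2018) is inconsistent on a dense set of laws under every hyperprior.

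## 1 Introduction

Survival data are often collected in related groups, such as the centres of a clinical trial. Fitting each group separately wastes information when the groups are alike, and pooling them is misleading when they are not. Dependent nonparametric priors promise a compromise in which the data decide how much is shared. For instance, if four centres have the same size, survival function and censoring, a procedure that discovers this can halve the length of its intervals. We ask whether dependent *neutral to the right* (NTR) priors can achieve any such gain while remaining consistent.

NTR priors were introduced in [7], adapted to censored data in [9], and include the beta processes of [11]. Epifani and Lijoi [8] coupled two of them through a Lévy copula, and Riva Palacio and Leisen [21] treated any number $d$ of groups. In their model, the survival times are independent given a *vector of completely random measures* (VCRM) $\mu=(\mu_1,\dots,\mu_d)$, with

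$$S_i(t)=\mathbb P[Y^{(i)}_j>t\mid\mu]=e^{-\mu_i(0,t]}.\tag{1}$$

They derived the posterior of $\mu$ and the likelihood through which its Lévy measure is learned. Regression and group comparisons were developed later in [22, 23].

For one sample, Kim and Lee gave sufficient conditions for consistency [15] and for the Bernstein–von Mises theorem [16]. The asymptotic behaviour of a dependent regression model is studied in [22], and [3] shows that posterior dependence vanishes under the hierarchical Dirichlet process. These results leave open what a well chosen hyperprior can do. In a regular parametric model a smooth prior also washes out, but a prior that charges equality of the parameters pools the samples when it should. Hyperparameters of discrete priors are known to behave badly in some examples [6, 19], but examples do not exclude a better choice.

Theorem 1 excludes every choice within the homogeneous class. Consistency alone forces the posterior to be, asymptotically, a mixture of translates of the Gaussian law obtained by analysing the groups separately. The proof compares three data sets with the same failure times but different group labels and censoring. Bayes's formula imposes an inequality around this cycle, a random version of cyclical monotonicity [24]. Consistency turns that inequality into a constraint on the derivatives of the Laplace exponent. Theorem 2 then gives a non-homogeneous mixture, still of the form (1), that attains the full gain from pooling.

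Section 2 describes the data and the priors. Section 3 states the results, and Section 4 applies them to specific models. Proofs are collected in the appendix.

## 2 Preliminaries

Throughout, $d\ge2$ and the end of follow-up $\tau<\infty$ are fixed. We write $e_i$ for the canonical basis of $\mathbb R^d$, $\mathbf 1=\sum_i e_i$ and $|s|=\sum_i|s_i|$. Inequalities between vectors are coordinatewise.

### 2.1 Censored samples

Group $i$ contains $n_i=\pi_in+O(\sqrt n)$ subjects, where $n=\sum_i n_i$ and $\pi_i>0$. Subject $j$ has survival time $Y_j^{(i)}$ and censoring time $c_j^{(i)}\in(0,\tau]$. The data $D$ record $T_j^{(i)}=\min\{Y_j^{(i)},c_j^{(i)}\}$ and whether the observation is *exact*, meaning that $Y_j^{(i)}\le c_j^{(i)}$.

Let $R_i(t)=\#\{j:T_j^{(i)}\ge t\}$, and let $N_i(t)$ count the exact observations of group $i$ in $(0,t]$. The exact times of all groups together are $t_1<t_2<\cdots$, and $i_j$ is the group label of $t_j$.

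**Definition 1.** A law $P$ is *regular* if the survival and censoring times are all independent, each kind is identically distributed within groups, and for every $i$:

1. the survival time has a hazard rate $\lambda_i$ that is bounded and bounded away from zero on $[0,\tau]$;
2. $P(c^{(i)}_1=\tau)>0$.

No smoothness is assumed, and there may be no censoring before $\tau$. Put

$$\Lambda_i(t)=\int_0^t\lambda_i,\qquad y_i(t)=\pi_iP(T_1^{(i)}\ge t),\qquad f_i=y_i\lambda_i,\qquad v_i(t)=\int_0^t\frac{\lambda_i}{y_i}.$$

Each $y_i$ is strictly decreasing, and $y_i(\tau)>0$. By the Glivenko–Cantelli theorem, uniformly on $[0,\tau]$ and in probability,

$$R(t)/n\to y(t),\qquad N(t)/n\to\int_0^tf.\tag{2}$$

The Kaplan–Meier estimator based on group $i$ alone has asymptotic variance $e^{-2\Lambda_i(t)}v_i(t)/n$ [1, Section IV.3].

For $B\subset\{1,\dots,d\}$, the symbols $R_B,N_B,y_B,f_B$ denote sums over $B$, and $f_+=\sum_if_i$. The distance between two regular laws is $\max_i(\|f_i-\tilde f_i\|_\infty+\|y_i-\tilde y_i\|_\infty)$.

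### 2.2 Vectors of completely random measures

Let $b\in[0,\infty)^d$, and let $\rho$ be a measure on $[0,\infty)^d\setminus\{0\}$ with $\int\min\{1,|s|\}\rho(ds)<\infty$. Let $\gamma$ be non-decreasing and absolutely continuous on $[0,\tau]$. The *homogeneous* VCRM with parameter $\theta=(b,\rho,\gamma)$ is defined by

$$\mathbb E\big[e^{-\int\langle x(t),\mu(dt)\rangle}\mid\theta\big]=e^{-\int\psi(x(t))\,d\gamma(t)},\qquad \psi(x)=\langle b,x\rangle+\int(1-e^{-\langle x,s\rangle})\rho(ds),\tag{3}$$

for bounded measurable $x(\cdot)\ge0$.

**Definition 2.** A *homogeneous mixture* is the prior obtained by drawing $\theta$ from a probability measure $\Pi_n$, which may depend on $n$, and then drawing $\mu$ from (3).

This covers Lévy copula models [8, 21], compound random measures [10], superpositions [18] and hierarchical completely random measures [2], when they are built from homogeneous components with one base measure. All their ingredients may be random. Taking $\rho=0$ gives proportional hazards with any prior on the baseline hazard rate. Mixtures of all these models are also covered.

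**Definition 3.** A prior is *consistent at* $P$ if the marginal likelihood is positive and finite with probability tending to one and, for every $\varepsilon>0$,

$$\mathbb P\Big[\max_i\sup_{t\le\tau}|\mu_i(0,t]-\Lambda_i(t)|>\varepsilon\ \Big|\ D\Big]\to0\quad\text{in }P\text{-probability}.$$

By monotonicity, this is equivalent to consistency for each $S_i(t)$, $t\le\tau$.

#### 2.2.1 Working example

The model fitted in [21] joins $\sigma$-stable margins by a Clayton Lévy copula with parameter $1/\sigma$. It has $b=0$ and

$$\rho(ds)=\frac{A\,\sigma(\sigma+1)\cdots(\sigma+d-1)}{\Gamma(1-\sigma)\,|s|^{\sigma+d}}\,ds,\tag{4}$$

with a hyperprior on $(A,\sigma)$. We return to it in Section 4.

## 3 Main results

We first record the posterior given $\theta$. For $x\ge\mathbf 1$, define

$$\rho_i(ds)=b_i\delta_0(ds)+(e^{s_i}-1)\rho(ds),\qquad \phi_i(x)=\int e^{-\langle x,s\rangle}\rho_i(ds)=\psi(x)-\psi(x-e_i).$$

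For a bounded measurable function $x(\cdot)\ge\mathbf 1$, set

$$L(\theta;x,N)=e^{-\int_0^\tau\psi(x(t))\,d\gamma(t)}\prod_j\gamma'(t_j)\,\phi_{i_j}(x(t_j)).$$

**Proposition 1.** *Suppose that the exact times are distinct and $R(\tau)\ge\mathbf 1$. The likelihood of $\theta$ is $L(\theta;D)=L(\theta;R,N)$, and*

$$\mathbb E\big[e^{-\int\langle x-R,\,d\mu\rangle}\mid\theta,D\big]=\frac{L(\theta;x,N)}{L(\theta;R,N)}.\tag{5}$$

*Given $(\theta,D)$, we have $\mu=\mu^\star+\sum_jJ_j\delta_{t_j}$ with independent terms. Here $\mu^\star$ is a VCRM with drift $b\,d\gamma$ and Lévy intensity $e^{-\langle R(t),s\rangle}\rho(ds)\,d\gamma(t)$, and $J_j$ has law proportional to $e^{-\langle R(t_j),s\rangle}\rho_{i_j}(ds)$. The same formulas hold when $\rho$ depends on $t$.*

This is the case without ties of [21, Theorem 1 and Corollary 2]. Appendix A.1 gives a short proof that allows drifts and singular Lévy measures. Our main result is the following.

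**Theorem 1.** *Suppose that a homogeneous mixture is consistent at every regular law in some neighbourhood of a regular law $P$. Let $D$ be drawn from $P$, let $\theta$ be drawn from its posterior, and fix $u\in(0,\tau)$. The following weak convergences hold in probability.*

*i) Uniformly over $t_j\le u$, the law of $R_{i_j}(t_j)J_j$ given $(\theta,D)$ approaches that of $\mathcal E\,e_{i_j}$, where $\mathcal E$ is standard exponential.*

*ii) With $M(t)=\mathbb E[\mu(0,t]\mid\theta,D]$, the law of*

$$\big\{\sqrt n\,(\mu(0,t]-M(t)):0\le t\le u\big\}$$

*given $(\theta,D)$ converges to that of $(W_1\circ v_1,\dots,W_d\circ v_d)$, where the $W_i$ are independent Brownian motions.*

The proof is in Appendix A.2. Part i) says that, for the Lévy measures which the posterior retains, a failure moves only the curve of its own group. Part ii) says that, even if $\theta$ were revealed, the remaining uncertainty would be that of $d$ separate analyses. Uncertainty about $\theta$ cannot reduce it.

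**Corollary 1.** *Under the assumptions of Theorem 1, fix $t\in(0,\tau)$, $\alpha\in(0,1)$ and $a\in\mathbb R^d\setminus\{0\}$. Let $V=\sum_ia_i^2e^{-2\Lambda_i(t)}v_i(t)$. Every data-dependent interval $I_n$ that contains $\sum_ia_iS_i(t)$ with posterior probability at least $1-\alpha$ has length satisfying*

$$\sqrt n\,|I_n|\ge2\,\Phi^{-1}(1-\alpha/2)\sqrt V-o_P(1),\tag{6}$$

*where $\Phi$ is the standard normal distribution function. Moreover, $\mathbb P[\mu_i=\mu_k\mid D]\to0$ in probability for $i\ne k$, even when $\Lambda_i=\Lambda_k$.*

The bound (6) is the length of the interval built from separate Kaplan–Meier estimators. Because the hyperprior may depend on $n$, the result also has a uniform form: a fixed gain forces a fixed error at one of finitely many nearby laws.

**Corollary 2.** *Fix a regular law $P$, quantities $t,\alpha,a$ as above, and $\varepsilon\in(0,1)$. There exist $n_0$, $c>0$ and a finite set $\mathcal F$ of regular laws within distance $\varepsilon$ of $P$ with the following property.*

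*Take any $n\ge n_0$ and any hyperprior. Suppose that, with $P$-probability at least $\varepsilon$, some $(1-\alpha)$-credible interval has $\sqrt n|I_n|\le2(1-\varepsilon)\Phi^{-1}(1-\alpha/2)\sqrt V$. Then, for some $\tilde P\in\mathcal F$,*

$$\mathbb E_{\tilde P}\,\mathbb P\Big[\max_i\sup_{s\le\tau}|\mu_i(0,s]-\tilde\Lambda_i(s)|>c\ \Big|\ D\Big]\ge c,$$

*where the inner probability is read as one if the posterior is undefined.*

Both corollaries are proved in Appendix A.3.

We now construct a prior that does borrow information. It does not depend on $n$.

1. Draw a partition $\mathcal B$ of $\{1,\dots,d\}$ and an integer $m\ge0$ with probability proportional to $2^{-m|\mathcal B|}$, where $|\mathcal B|$ is the number of blocks.
2. Divide $(0,\tau]$ into $2^m$ equal cells. On each cell independently, let $(p_B(t))_{B\in\mathcal B}$ be constant, with the Dirichlet distribution whose parameters are the block sizes.
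3. Draw independent completely random measures $\xi_B$, $B\in\mathcal B$, with Lévy intensities
$$\frac{ds}{e^s-1}\;p_B(t)\,dt,\tag{7}$$
and put $\mu_i=\xi_B$ for $i\in B$.

The jump measure in (7) is that of a beta process [9, 11], called the harmonic process in [5]. Given $(\mathcal B,m,p)$, the vector $\mu$ is a VCRM, and Proposition 1 applies.

**Theorem 2.** *Let $P$ be any regular law. Let $\mathcal B_0$ be the partition of the groups into classes with equal survival functions on $[0,\tau]$, and let $B_0(i)$ be the class of $i$. Put*

$$\hat\Lambda_i(t)=\int_0^t\frac{dN_{B_0(i)}}{R_{B_0(i)}},\qquad\bar v_i(t)=\int_0^t\frac{\lambda_i}{y_{B_0(i)}}.$$

*Under the prior above, in $P$-probability:*

*i) $\mathbb P[\mathcal B=\mathcal B_0\mid D]\to1$;*

*ii) the posterior law of $\big(\sqrt n(\mu_i(0,\cdot]-\hat\Lambda_i)\big)_{i\le d}$ on $[0,\tau]$ converges weakly to that of $(W_{B_0(i)}\circ\bar v_i)_{i\le d}$, where the $W_B$ are independent Brownian motions.*

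The proof is in Appendix A.4. Here $\hat\Lambda_i$ is the Nelson–Aalen estimator of someone who knows which groups to pool, and $\sqrt n(\hat\Lambda-\Lambda)$ has the same Gaussian limit [1, Theorem IV.1.2]. Hence the prior is consistent at every regular law, and equal-tailed credible intervals for $S_i(t)$ have the nominal asymptotic coverage. Their length relative to the separate Kaplan–Meier interval tends to $\sqrt{\bar v_i(t)/v_i(t)}$. This is less than one whenever group $i$ shares its survival function with another group.

The weights $p_B(t)$ have no first-order effect on the posterior given $\mathcal B$. They act through the marginal likelihood, by predicting which block supplies the next failure, as in Cox's partial likelihood [4]. Dyadic cells are used to compare uncensored samples in the Pólya tree tests of [12, 20].

**Remark.** Theorem 1 concerns the spread of the posterior, to first order and for fixed $d$. It does not rule out gains in small samples or with many small groups. It does not cover general non-homogeneous intensities, such as those in [23], or kernel mixture hazards. Theorem 2 is pointwise in $P$, and makes no claim about groups whose difference shrinks with $n$.

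## 4 Applications

Part i) of Theorem 1 gives a condition for consistency that can be checked without computing the posterior of the hyperparameters.

**Corollary 3.** *Let $\Xi$ be a probability measure on the unit simplex that is not carried by its vertices. Suppose that, $\Pi_n$-almost surely, $b=0$ and $\rho$ is the image of a product $\varrho(dr)\,\Xi(dz)$ under $(r,z)\mapsto rz$. Whatever the hyperpriors on $(\varrho,\gamma)$, the regular laws at which consistency fails are dense.*

The proof is in Appendix A.5. The working example (4) has this form with $\Xi$ uniform, so no hyperprior on $(A,\sigma,\gamma)$ makes it consistent on an open set. The corollary also covers compound random measures with independent gamma scores of a fixed common distribution. There $\Xi$ is a Dirichlet law, whatever the directing Lévy measure.

The hypothesis of Theorem 1 can nevertheless hold when all jumps are shared. Consider the hierarchical gamma vector, with $\gamma(t)=t$ and

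$$\psi(x)=\log\Big(1+\sum_k\log(1+x_k)\Big),\qquad \partial_i\psi(x)=\frac1{(1+x_i)\big(1+\sum_k\log(1+x_k)\big)}.$$

We have $\phi_i(x)=\int_0^1\partial_i\psi(x-se_i)\,ds$. For fixed $z\ge0$ and all $x_k$ of order $n$, it follows that

$$\log\frac{\phi_i(x)}{\phi_i(x+z)}=\frac{z_i}{x_i}+O\Big(\frac1{n\log n}\Big),\qquad\psi(x+z)-\psi(x)=O(1/n).$$

By (2) and (5), the posterior Laplace transform of $\mu(0,t]$ converges to $e^{-\langle z,\Lambda(t)\rangle}$. This prior is therefore consistent at every regular law, and so it obeys (6).

Finally, take four groups with equal sizes, survival functions and censoring laws. The prior of Theorem 2 has $\bar v_i=v_i/4$. Its intervals have correct coverage and are asymptotically at most half as long as those of any homogeneous mixture that is consistent nearby.

## Appendix

We write "whp" for "with probability tending to one". We use the following functional central limit theorem [13, Theorem VIII.3.33]. Consider processes that are sums of independent centred jumps at fixed times. If their covariance functions converge to a continuous limit and the sums of the third absolute moments of the jumps tend to zero, they converge weakly to the Gaussian martingale with that covariance.

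### A.1 Proof of Proposition 1

We use Poisson calculus, as in [14], and condition on the censoring times. Given $\mu$, a survival time in group $i$ has law $e^{-\mu_i(0,t]}\tilde\mu_i(dt)$ on $(0,\tau]$, where

$$\tilde\mu_i=b_i\,d\gamma+\sum_{(t,s)}(e^{s_i}-1)\delta_t$$

and the sum is over the Poisson points of $\mu$. A subject censored at $c$ contributes $e^{-\mu_i(0,c]}$. The data thus have conditional law proportional to $e^{-\int\langle R,d\mu\rangle}\prod_j\tilde\mu_{i_j}(dt_j)$.

Expand the product into drift and jump terms. Distinct times involve distinct Poisson points. The multivariate Mecke equation [17, Theorem 4.4] evaluates a sum over distinct points by adding those points to the process and integrating them against its intensity. Adding $(t_j,s)$ multiplies $e^{-\int\langle x,d\mu\rangle}$ by $e^{-\langle x(t_j),s\rangle}$. Therefore

$$\mathbb E\Big[e^{-\int\langle x,d\mu\rangle}\prod_j\tilde\mu_{i_j}(dt_j)\ \Big|\ \theta\Big]=L(\theta;x,N)\prod_jdt_j,$$

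also when $x$ depends on the $t_j$. Taking $x=R$ gives the likelihood, and the ratio gives (5). The factors in (5) are the Laplace transforms of the stated terms. Homogeneity was not used. ∎

### A.2 Proof of Theorem 1

Fix $u'\in(u,\tau)$ and define

$$\zeta=\tfrac15\min_i\{y_i(u)-y_i(u')\}>0,\qquad K=\prod_i\,[\,y_i(u)-2\zeta,\ 2\,].$$

Choose $\varepsilon_0\in(0,\zeta)$ smaller than half of every $\inf f_i$ and every $y_i(\tau)$, and such that consistency holds within distance $\varepsilon_0$ of $P$. Under any such law $\tilde P$, (2) gives, whp,

$$R(t)/n\in K\ \ (t\le u),\qquad R(t)/n\le y(u)-3\zeta\mathbf 1\ \ (t\ge u').\tag{A.1}$$

With $\theta$ drawn from the posterior, consistency and Markov's inequality give, for every $\varepsilon>0$,

$$\mathbb P\Big[\max_i\sup_{t\le\tau}|\mu_i(0,t]-\tilde\Lambda_i(t)|>\varepsilon\ \Big|\ \theta,D\Big]=o_P(1).\tag{A.2}$$

Whp every group has an exact observation, so $L(\theta;D)>0$ implies that no $\rho_i$ is zero. Put

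$$g_i(x)=\log\phi_i(nx).$$

Let $Q_{i,x}$ be the law of $X=ns$ when $s$ has law proportional to $e^{-n\langle x,s\rangle}\rho_i(ds)$. Its mean is $-\nabla g_i(x)$ and its covariance matrix is $\nabla^2g_i(x)$. In particular, $g_i$ is convex and non-increasing. By Proposition 1, $nJ_j$ has law $Q_{i_j,x_j}$, where $x_j=R(t_j)/n$.

Constants $C$ below are deterministic and do not depend on $n$, on the prior or on $\tilde P$. The first lemma derives all the regularity we need from consistency.

**Lemma 1.** *Under each $\tilde P$ as above, whp $\int|X|^3\,Q_{i,x}(dX)\le C$ for all $i$ and all $x\in K$. Hence the first and second derivatives of the $g_i$ are bounded on $K$ by a constant.*

*Proof.* Apply (5) with the function $R+\mathbf 1$, and use (A.2). Whp,

$$\sum_j\{g_{i_j}(x_j)-g_{i_j}(x_j+\mathbf 1/n)\}\le-\log\mathbb E\big[e^{-|\mu(0,\tau]|}\mid\theta,D\big]\le C.$$

All summands are non-negative, and whp at least $n/C$ of them come from group $i$ with $t_j>u'$. So one of these points, say $x^*$, satisfies $g_i(x^*)-g_i(x^*+\mathbf 1/n)\le C/n$, with a new constant.

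By (A.1), every $x\in K$ satisfies $x^*+\zeta\mathbf 1\le x\le x^*+2\cdot\mathbf 1$. Convexity along $\mathbf 1$ and monotonicity give $g_i(x^*)-g_i(x)\le2C$. Consequently

$$Q_{i,x}(dX)=e^{g_i(x^*)-g_i(x)}e^{-\langle x-x^*,X\rangle}Q_{i,x^*}(dX)\le e^{2C}e^{-\zeta|X|}Q_{i,x^*}(dX),$$

and $|X|^3e^{-\zeta|X|}$ is bounded. ∎

We shall repeatedly use the following consequence of (2). Uniformly over functions $G$ on $K$ with a given bound and a given Lipschitz constant,

$$\frac1n\int_0^uG(R/n)\,dN_i=\int_0^uG(y)f_i\,dt+o_P(1).\tag{A.3}$$

To see this, replace $R/n$ by $y$ and integrate by parts, noting that $G\circ y$ has uniformly bounded variation. The argument also applies when $R$ and $N$ come from different data sets, with their respective limits.

**Three laws.** Fix groups $i\ne k$, a group $l$ (possibly equal to one of them), and a point $t_0\in(0,u)$ at which $y$ is differentiable. Let $w\not\equiv0$ be smooth and supported in $(-1,1)$, with $\int w=0$ and $\|w'\|_\infty\le\varepsilon_0/2$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Since $w$ takes both signs, the number

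$$\omega=\int\chi w'=-\int\chi'w$$

can be made positive or negative by the choice of $\chi$. For $h,\eta\in(0,1)$, put

$$\beta(t)=h\,w\Big(\frac{t-t_0}h\Big),\qquad\kappa(t)=\eta h\,\chi\Big(\frac{t-t_0}h\Big),\qquad\Delta=e_i-e_k.$$

Let $P_0=P$, and define $P_1,P_2$ by

$$f^1=f^2=f+\beta'\Delta,\qquad y^1=y-\beta\Delta-\kappa e_l,\qquad y^2=y-\beta\Delta.$$

Thus $P_2$ exchanges failures between groups $i$ and $k$ near $t_0$ and leaves the distribution of the censored observations unchanged. In addition, $P_1$ moves a mass $\eta h$ of censored observations of group $l$ from $\tau$ to the vicinity of $t_0$.

For small $h$, the window $[t_0-h,t_0+h]$ lies in $(0,u)$ and these are regular laws within distance $\varepsilon_0$ of $P$. Indeed, the perturbed sub-distributions of exact and censored observations are non-negative and have the correct total mass. Dividing them by $y^a$ gives the hazards of independent survival and censoring times that realize them.

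We have no control over $\gamma'$ or over the additive constants in the $g_i$. The next coupling makes both cancel exactly.

**Lemma 2.** *There are data sets $D_0,D_1,D_2$ on one probability space such that $D_0$ has law $P$, the law of $D_a$ is contiguous to its law under $P_a$, and all three have the same exact times, the same labels for exact times after $u$, and the same vector $N(u)$.*

*Proof.* Let $Z$ be the statistic that the data sets are to share. Given the exact times, label each $t_j\le u$ independently with probabilities $q_m^a(t_j)=f_m^a(t_j)/f_+(t_j)$, $m=1,\dots,d$. Let $p_a(Z)$ be the probability that the resulting counts equal $N(u)$.

Under $P_a$, the labelled exact times have density

$$\prod_m\frac{n_m!}{(n_m-N_m(\tau))!}\Big(1-\frac1{\pi_m}\int_0^\tau f_m^a\Big)^{n_m-N_m(\tau)}\prod_j\frac{f^a_{i_j}(t_j)}{\pi_{i_j}}.$$

The three laws have the same $f_+$, the same $\int_0^uf$, and the same $f$ after $u$. Summing over labels shows that the density of $Z$ is $p_a(Z)$ times a factor free of $a$.

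Under $P$, the difference $N_m(u)-\sum_{t_j\le u}q_m^a(t_j)$ is a sum of $n$ independent bounded variables. Its mean is $n\int_0^u(f_m-f_m^a)+O(\sqrt n)=O(\sqrt n)$, so it is $O_P(\sqrt n)$.

The $q_m^a$ are bounded away from zero, and the number of labels is of order $n$ whp. The lattice local limit theorem then says that point probabilities within $O(\sqrt n)$ of the mean have exact order $n^{-(d-1)/2}$. It holds uniformly here by Fourier inversion, because the characteristic function of the first $d-1$ indicators of each label has modulus at most $e^{-c|z|^2}$ on $[-\pi,\pi]^{d-1}$. Hence $p_0(Z)/p_a(Z)$ is tight under $P$.

Draw $D_0$ from $P$. For $a=1,2$, draw $D_a$ from $P_a$ conditionally on $Z(D_a)=Z(D_0)$. The law of $D_a$ has density $p_0/p_a$ with respect to $P_a$. For any event $A$ and any $C_0>0$,

$$\mathbb P[D_a\in A]\le C_0\,P_a(A)+P(p_0/p_a>C_0),$$

which proves contiguity. ∎

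Given these data sets, draw $\theta_a$ independently from the posterior based on $D_a$. Superscripts $a$ refer to $(P_a,D_a,\theta_a)$ and are read modulo 3. By contiguity, (2), (A.1), (A.2) and Lemma 1 remain valid for each $a$.

**Lemma 3.** *Define*

$$\Gamma_a=-\int_0^\tau\langle y^{a+1}-y^a,\lambda^a\rangle\,dt+\sum_m\int_0^ug_m^a(y^{a+1})\,(f_m^{a+1}-f_m^a)\,dt.$$

*Then $\Gamma_0+\Gamma_1+\Gamma_2\le o_P(1)$.*

*Proof.* Let $\bar L(D)=\int L(\theta;D)\,\Pi_n(d\theta)$. Given the data, the ratios $L(\theta_a;D_{a+1})/L(\theta_a;D_a)$ are independent, with means at most $\bar L(D_{a+1})/\bar L(D_a)$. Their product has conditional mean at most one. Markov's inequality gives

$$\sum_a\frac1n\log\frac{L(\theta_a;D_{a+1})}{L(\theta_a;D_a)}\le o_P(1).\tag{A.4}$$

Split each ratio as

$$\frac{L(\theta_a;R^{a+1},N^a)}{L(\theta_a;R^a,N^a)}\cdot\frac{L(\theta_a;R^{a+1},N^{a+1})}{L(\theta_a;R^{a+1},N^a)}.$$

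By (5), the first factor is $\mathbb E[e^{-\int\langle R^{a+1}-R^a,d\mu\rangle}\mid\theta_a,D_a]$. Restrict this expectation to the event that $\mu(0,\cdot]$ is uniformly within $\varepsilon$ of $\Lambda^a$. By (A.2), that event has conditional probability at least $1/2$ whp. On it, since $y^{a+1}-y^a$ is smooth,

$$\frac1n\int\langle R^{a+1}-R^a,d\mu\rangle=\int_0^\tau\langle y^{a+1}-y^a,\lambda^a\rangle\,dt+O(\varepsilon)+o_P(1).$$

As $\varepsilon$ is arbitrary, $n^{-1}$ times the logarithm of the first factor is at least the first term of $\Gamma_a$, up to $o_P(1)$.

In the second factor, the exponentials, the values of $\gamma'$ and all terms after $u$ cancel. Its logarithm is

$$\sum_m\int_0^ug_m^a(R^{a+1}/n)\,d(N_m^{a+1}-N_m^a).$$

Adding a constant to $g_m^a$ changes neither this expression, because $N^{a+1}(u)=N^a(u)$, nor $\Gamma_a$. By Lemma 1 we may therefore take $g_m^a$ bounded and Lipschitz on $K$. After division by $n$, (A.3) gives the second term of $\Gamma_a$ up to $o_P(1)$. The claim now follows from (A.4). ∎

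From now on, quantities without a superscript refer to $(P,D_0,\theta_0)$. Define

$$E_{il}(t)=(\partial_lg_i)(y(t))+\frac{\mathbb 1\{i=l\}}{y_l(t)}.$$

**Lemma 4.** *For all $i,k,l$, we have $\int_0^u|E_{il}-E_{kl}|\,dt=o_P(1)$.*

*Proof.* Let $i\ne k$ and $r_a=g_i^a-g_k^a$. Substituting the three laws gives

$$\sum_a\Gamma_a=\int\beta\,\langle\Delta,\lambda^0-\lambda^2\rangle+\int\kappa\,(\lambda_l^0-\lambda_l^1)+\int\{r_0(y-\beta\Delta-\kappa e_l)-r_2(y)\}\,\beta'.\tag{A.5}$$

We expand as $h\to0$, using

$$\int\beta'=\int(t-t_0)\beta'=\int\beta\beta'=0,\qquad\int\kappa\beta'=\eta h^2\omega.$$

On the events of Lemma 1, all remainders below have deterministic bounds that are uniform in $n$ and $\eta$.

In the window, $y^a(t)=y(t_0)+O(h)$. Hence, for $a=1,2$,

$$\lambda_m^a-\lambda_m^0=\Delta_m\beta'/y_m(t_0)+O(h).$$

The first integral in (A.5) is therefore $O(h^3)$. After the window, $\kappa=\eta h$ and $\lambda_l^1-\lambda_l^0=O(\eta h)$. So the second integral is

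$$-\eta h^2\omega\,\Delta_l/y_l(t_0)+O(h^3)+O(\eta^2h^2).$$

For the third integral, Lemma 1 and the differentiability of $y$ at $t_0$ give, in the window,

$$r_0(y-\beta\Delta-\kappa e_l)=r_0(y(t_0))+\big\langle\nabla r_0(y(t_0)),\,(t-t_0)y'(t_0)-\beta\Delta-\kappa e_l\big\rangle+o(h).$$

Likewise, $r_2(y(t))$ is affine in $t$ up to $o(h)$. The third integral is thus $-\eta h^2\omega\,\partial_lr_0(y(t_0))+o(h^2)$.

Add the three terms, apply Lemma 3 and divide by $\eta h^2$. For fixed $h$ and $\eta$, as $n\to\infty$,

$$-\omega\,\{E_{il}(t_0)-E_{kl}(t_0)\}\le C\eta+\frac{\epsilon(h)}\eta+o_P(1),$$

where $\epsilon(h)$ is deterministic and tends to zero with $h$. The left side depends only on $\theta_0$, whose law does not involve $h$ or $\eta$. Choose $\eta$ small and then $h$ small, and use both signs of $\omega$. We obtain $E_{il}(t_0)-E_{kl}(t_0)=o_P(1)$.

Apply this at a countable dense set of differentiability points of $y$. By Lemma 1, whp the $E_{il}$ are bounded and satisfy $|E_{il}(t)-E_{il}(t')|\le C|y(t)-y(t')|$. The convergence therefore holds at every continuity point of $y$ in $(0,u)$. Bounded convergence completes the proof. ∎

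**Lemma 5.** *For all $i,l$, the quantities*

$$M_l(u)-\Lambda_l(u),\qquad\int_0^u|E_{il}|\,dt,\qquad n\operatorname{Var}(\mu_l^\star(0,u]\mid\theta,D)$$

*are $o_P(1)$.*

*Proof.* For $x\in K$, Lemma 1, the inequalities $1-e^{-s}\le s\le e^s-1$ and Jensen's inequality give

$$n\int s_l^2e^{-n\langle x,s\rangle}\rho(ds)\le\phi_l(nx)\int X_l\,dQ_{l,x}\le C\phi_l(nx),$$

$$b_l+\int s_le^{-n\langle x,s\rangle}\rho(ds)\ge\phi_l(nx)\int e^{-X_l/n}\,dQ_{l,x}\ge e^{-C/n}\phi_l(nx).$$

Put $x=R(t)/n$ and integrate against $d\gamma$. With $M_l^\star=\mathbb E[\mu_l^\star(0,u]\mid\theta,D]$, we get, whp,

$$n\operatorname{Var}(\mu_l^\star(0,u]\mid\theta,D)\le CM_l^\star.\tag{A.6}$$

The fixed jumps up to $u$ have total variance at most $C/n$. So the conditional variance of $\mu_l(0,u]$ is at most $C(1+M_l(u))/n$. Chebyshev's inequality and (A.2) yield

$$|M_l(u)-\Lambda_l(u)|\le2\sqrt{C(1+M_l(u))/n}+o_P(1),$$

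which proves the first assertion.

By Proposition 1 and (A.3),

$$M_l(u)-\Lambda_l(u)=M_l^\star-\sum_i\int_0^uE_{il}f_i\,dt+o_P(1).$$

Choose $k\ne l$. Then $E_{kl}=(\partial_lg_k)(y)\le0$, and Lemma 4 allows us to replace every $E_{il}$ by $E_{kl}$. Hence

$$M_l^\star+\int_0^u|E_{kl}|\,f_+\,dt=o_P(1).$$

Both terms are non-negative, so both tend to zero. Lemma 4 and (A.6) give the remaining assertions. ∎

**End of the proof.** We claim that, in probability and uniformly over $x\in K$,

$$Q_{i,x}\ \text{converges weakly, with its first two moments, to the law of }\ \mathcal E e_i/x_i.\tag{A.7}$$

It suffices to prove this for deterministic sequences that satisfy the bound of Lemma 1 and have $\int_0^u|E_{il}|\to0$ for all $l$.

Let $x^\circ$ be the lower corner of $K$. Every subsequence has a further subsequence along which $Q_{i,x^\circ}$ converges weakly to some $Q$. Let $Q_x$ be the probability measure proportional to $e^{-\langle x-x^\circ,X\rangle}Q(dX)$. Whenever $x^{(n)}\to x$ in $K$, the laws $Q_{i,x^{(n)}}$ converge to $Q_x$. The third moment bound gives convergence of the first two moments as well. By compactness, this convergence is uniform on $K$.

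For almost every $t\le u$, the mean of $Q_{y(t)}$ is therefore $e_i/y_i(t)$. Since $X\ge0$, the measure $Q$ is carried by the $i$th axis. The mean of $X_i$ under $Q_x$ is then an analytic function of $x_i>x_i^\circ$ alone. It equals $1/x_i$ at uncountably many points, because $y_i$ is strictly decreasing, and so it equals $1/x_i$ everywhere. Integrating, $X_i$ has Laplace transform $z\mapsto x_i/(x_i+z)$ under $Q_x$. This proves (A.7), and hence part i).

For part ii), the centred process $\sqrt n\,\mu^\star(0,\cdot]$ is uniformly negligible by Lemma 5 and Doob's inequality. What remains is $n^{-1/2}\sum_{t_j\le t}(X_j-\mathbb EX_j)$, with independent $X_j\sim Q_{i_j,x_j}$. By (A.7) and (A.3), its covariance converges to the diagonal matrix with entries $\int_0^tf_i/y_i^2=v_i(t)$. By Lemma 1, the third absolute moments of its jumps sum to $O(n^{-1/2})$. The functional central limit theorem applies. ∎

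### A.3 Proof of Corollaries 1 and 2

Use Theorem 1 with $u=t$, Lemma 5 and the delta method. Given $(\theta,D)$, the law of $\sqrt n\sum_ia_i(S_i(t)-e^{-M_i(t)})$ converges to $N(0,V)$, and the convergence is uniform over intervals. Hence every interval of length $\ell/\sqrt n$ has conditional probability at most

$$2\Phi\big(\ell/(2\sqrt V)\big)-1+o_P(1).$$

The remainder is bounded and does not depend on the interval. Averaging over the posterior of $\theta$ gives the same bound given $D$, which proves (6). Taking $a=e_i-e_k$ and the interval $\{0\}$ proves the second assertion of Corollary 1.

For Corollary 2, take $\varepsilon_0\le\varepsilon$ in Appendix A.2. That proof needs only one $w$, two functions $\chi$, countably many $t_0$, and rational $h$ and $\eta$. It therefore uses consistency only at a countable family of laws $P^{(1)}=P,P^{(2)},\dots$, which does not depend on the prior. It also works along any subsequence of sample sizes.

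Suppose that Corollary 2 is false. Then for every $m$ there are $n(m)>n(m-1)$ and a hyperprior that achieves the stated gain but violates the conclusion with $c=1/m$ and $\mathcal F=\{P^{(1)},\dots,P^{(m)}\}$. Along $n(m)$, these hyperpriors are consistent at every law of the family. So (6) holds along $n(m)$, which contradicts the gain. ∎

### A.4 Proof of Theorem 2

The jump measure in (7) has Laplace exponent

$$H(x)=\sum_{k\ge1}\Big(\frac1k-\frac1{k+x}\Big).$$

For $x\ge1$ we have $H(x)-H(x-1)=1/x$, $H(x)=\log x+O(1)$ and $H'(x)\le1/x$. Write $B_j$ for the block of $\mathcal B$ containing $i_j$. By Proposition 1, the likelihood of $(\mathcal B,m,p)$ is

$$\exp\Big(-\sum_B\int_0^\tau p_BH(R_B)\,dt\Big)\prod_j\frac{p_{B_j}(t_j)}{R_{B_j}(t_j)}.$$

Since $\sum_Bp_B=1$, the exponential is $n^{-\tau}e^{O(1)}$ whp, uniformly in $(\mathcal B,m,p)$. Up to factors bounded away from zero and infinity, the posterior probability of $\mathcal B$ is thus proportional to

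$$Z(\mathcal B)=\sum_{m\ge0}2^{-m|\mathcal B|}Z_m(\mathcal B),\qquad Z_m(\mathcal B)=\mathbb E_p\prod_j\frac{p_{B_j}(t_j)}{R_{B_j}(t_j)/n},$$

where $\mathbb E_p$ is the prior expectation given $(\mathcal B,m)$.

*Step 1: unequal groups are not pooled.* Put $q_B=f_B/f_+$, which is bounded away from zero. We show that, in probability,

$$\frac1n\log Z(\mathcal B)\to\sum_{B\in\mathcal B}\int_0^\tau f_B\log\frac{q_B}{y_B}\,dt.\tag{A.8}$$

The denominators $R_{B_j}/n$ contribute $-\sum_B\int f_B\log y_B$, by (2). For the numerators, uniformly in $m$ and $p$,

$$\mathbb E_P\prod_j\frac{p_{B_j}(t_j)}{q_{B_j}(t_j)}=\prod_B\prod_{i\in B}\Big\{1+\frac1{\pi_i}\int\Big(\frac{p_B}{q_B}-1\Big)f_i\Big\}^{n_i}\le e^{O(\sqrt n)},$$

because $1+z\le e^z$ and $\sum_B\int(p_Bf_+-f_B)=0$. Fubini's theorem, Markov's inequality and the law of large numbers for $\sum_j\log q_{B_j}(t_j)$ give the upper bound in (A.8).

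For the lower bound, fix $m$, and let $q_B^{(m)}$ equal $\int_If_B/\int_If_+$ on each cell $I$. Every neighbourhood of $q^{(m)}$ has positive prior probability. Restricting $p$ to small neighbourhoods gives the lower bound with $q^{(m)}$ in place of $q$. As $m\to\infty$, the $q^{(m)}$ stay bounded away from zero and converge to $q$ almost everywhere. This proves (A.8).

The limit in (A.8) is $\sum_B\int f_B\log(f_B/y_B)$ plus a term free of $\mathcal B$. By the log-sum inequality,

$$f_B\log(f_B/y_B)\le\sum_{i\in B}f_i\log\lambda_i,$$

with equality exactly when the $\lambda_i$, $i\in B$, coincide. The maximizers are therefore $\mathcal B_0$ and its refinements. Every other partition has posterior probability tending to zero.

*Step 2: equal groups are not separated.* Let $\mathcal B$ be a strict refinement of $\mathcal B_0$. For $B\in\mathcal B$, let $\bar B$ be the block of $\mathcal B_0$ containing it, and let $\lambda^{\bar B}$ be the common hazard in that block.

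By the aggregation property of the Dirichlet distribution, $p_B=p_{\bar B}\,r_B$. Here $(p_{\bar B})$ has its prior law under $(\mathcal B_0,m)$, and is independent of $r$, which consists of one Dirichlet vector for each cell and each block of $\mathcal B_0$. Hence

$$Z_m(\mathcal B)=Z_m(\mathcal B_0)\,U_m,\qquad U_m=\mathbb E_r\,\ell(r),\qquad\ell(r)=\prod_j\frac{r_{B_j}(t_j)\,R_{\bar B_j}(t_j)}{R_{B_j}(t_j)}.$$

Fix $r$, and let $\ell_t$ be the partial product over $t_j\le t$. Under $P$, the process $N_B$ has intensity $R_B\lambda^{\bar B}$. So $\ell_t$, which is bounded for each $n$, has drift

$$\ell_{t-}\sum_{B:\,R_B(t)>0}(r_BR_{\bar B}-R_B)\,\lambda^{\bar B}\le0.$$

It follows that $\mathbb E_P\ell(r)\le1$, and so $\mathbb E_PU_m\le1$.

Now fix $m$. Uniformly over compact sets of strictly positive $r$, in probability,

$$\frac1n\log\ell(r)\to-\sum_B\int_0^\tau\lambda^{\bar B}\,y_B\log\frac{y_B/y_{\bar B}}{r_B}\,dt.$$

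The limit is minus an integrated Kullback–Leibler divergence. It is continuous in $r$ and negative except possibly at one point. The law of $r$ has no atoms, because some block is split. For each $\varepsilon>0$ we can therefore choose a compact set of prior probability at least $1-\varepsilon$ on which $\sup\ell(r)=o_P(1)$. Its complement contributes to $U_m$ a term of mean at most $\varepsilon$. Thus $U_m=o_P(1)$.

Since $|\mathcal B|\ge|\mathcal B_0|+1$,

$$\frac{Z(\mathcal B)}{Z(\mathcal B_0)}\le\sum_{m\ge0}2^{-m}U_m.$$

Each term is $o_P(1)$, and the sum over $m>m_0$ has mean at most $2^{-m_0}$. The ratio is therefore $o_P(1)$. As there are finitely many partitions, part i) follows.

*Step 3: the Gaussian limit.* Given $\mathcal B=\mathcal B_0$, $m$, $p$ and $D$, Proposition 1 gives

$$\xi_B(0,t]=\sum_{t_j\le t,\ i_j\in B}\frac{\mathcal E_j}{R_B(t_j)}+\xi_B^\star(0,t],$$

with independent standard exponential variables $\mathcal E_j$. The mean of $\xi_B^\star(0,\tau]$ is $\int p_BH'(R_B)\,dt\le\tau/R_B(\tau)$. So $\sqrt n\,\xi_B^\star$ is negligible, uniformly in $(m,p)$.

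The law of the sum does not depend on $(m,p)$, and its mean is $\hat\Lambda_i(t)$ for $i\in B$. The sums for different blocks are independent. After centring and multiplying by $\sqrt n$, the variance is $n\int_0^tdN_B/R_B^2\to\bar v_i(t)$, and the third absolute moments of the jumps sum to $O_P(n^{-1/2})$. The functional central limit theorem and part i) give part ii). ∎

### A.5 Proof of Corollary 3

Suppose that consistency holds in a neighbourhood of some regular law, so that (A.7) holds there. Choose $i\ne l$ and $c>0$ with $\Xi(z_i>c,\ z_l>c)>0$, and fix $x\in K$.

Under $Q_{i,x}$ we have $X=nrz$ and $|X|=nr$. Given $r$ with $nr\in[1,2]$, the direction $z$ has $\Xi$-density proportional to

$$n(e^{rz_i}-1)\,e^{-nr\langle x,z\rangle},$$

which lies between $e^{-4}z_i$ and $e^2$. Hence there is $c'>0$, free of $n$ and $\varrho$, such that

$$Q_{i,x}(X_l>c)\ge c'\,Q_{i,x}(1\le|X|\le2).$$

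By (A.7), the left side tends to zero and the right side tends to $c'(e^{-x_i}-e^{-2x_i})>0$. This is a contradiction. ∎
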